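\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\def\real{\mathbb{R}}
\begin{document}
\begin{center}
\bf\Large Sharp bound on the asymmetry of relative R\'enyi entropy\\
in an arbitrary location shift family
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Consider the relative R\'enyi entropy of order $s\in(1/2,1)$ between a probability density on $\real$ and its shift by $\epsilon$. Suppose that its quotient by $|\epsilon|^\kappa$, where $0<\kappa<2$, has finite positive limits from the right and from the left. We prove that the ratio of these limits is at most $\sin(\pi s(\kappa-1))/\sin(\pi(1-s)(\kappa-1))$, read as $s/(1-s)$ when $\kappa=1$. Nothing is assumed about support or smoothness, and the gamma distribution attains the bound. Hence, at each fixed order, the possible pairs of one-sided limits are exactly those given by Hayashi's formula for power singularities at the ends of the support. For $1\le\kappa<2$ we also find the best comparison between any two orders in $(0,1)$.
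\end{abstract}

\section{Introduction}
In a non-regular family the Fisher information can be infinite. Akahira \cite{Ak} proposed replacing it by the relative R\'enyi entropy $I^s(p\|q):=-\log\int p^sq^{1-s}$, $0<s<1$, and Hayashi \cite{H2} derived large deviation bounds for estimators from the local behavior of this quantity. For a location shift family $f_\theta(x):=f(x-\theta)$, we write
\[
I^s(\epsilon):=I^s(f_\theta\|f_{\theta+\epsilon})=-\log\int f^s(x+\epsilon)f^{1-s}(x)\,dx ,
\]
so that $I^s(-\epsilon)=I^{1-s}(\epsilon)$.

Hayashi \cite{H1} treated $C^3$ densities on an interval which behave like $A_1x^{\kappa-1}$ and $A_2x^{\kappa-1}$ at distance $x$ from the left and right ends, under corresponding conditions on the derivatives. For $0<\kappa<2$, his result can be written as
\begin{equation}\label{hay}
\lim_{\epsilon\to+0}\frac{I^s(\epsilon)}{\epsilon^\kappa}
=\frac{\Gamma(2-\kappa)}{\kappa}\bigl(A_1h_\kappa(s)+A_2h_\kappa(1-s)\bigr),
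\end{equation}
where
\[
h_\kappa(s):=\frac{s\,\Gamma(1+(\kappa-1)(1-s))}{\Gamma(1-(\kappa-1)s)}\qquad(0\le\kappa\le2).
\]
We use (\ref{hay}) in only two cases. One is a gamma density $A_1x^{\kappa-1}e^{-\beta x}$, $x>0$, for which $A_2=0$. The other is a density which is smooth and positive on a bounded open interval, vanishes outside it, and equals the above powers near its ends.

As noted in \cite{H1}, the limits for $\epsilon\to+0$ and $\epsilon\to-0$ can differ, which does not happen in a regular family. For the gamma density, the reflection formula for $\Gamma$ shows that their ratio is
\begin{equation}\label{R}
R_\kappa(s):=\frac{h_\kappa(s)}{h_\kappa(1-s)}
=\frac{\sin(\pi s(\kappa-1))}{\sin(\pi(1-s)(\kappa-1))},\qquad R_1(s)=\frac{s}{1-s}.
\end{equation}
A general density can have infinitely many singularities or a fractal support, and it is natural to ask whether it can be more asymmetric. The best general restriction known to us is
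\begin{equation}\label{old}
\frac{1-s}{1-r}\,I^r(p\|q)\le I^s(p\|q)\le\frac sr\,I^r(p\|q)\qquad(0<r<s<1),
\end{equation}
which holds for any two distributions \cite[Theorem 16]{EH}; see also \cite[Section 3]{H2}. For $s>1/2$ it bounds the ratio by $s/(1-s)$, whatever $\kappa$ is.

We prove that the best bound is $R_\kappa(s)$. It is strictly smaller than $s/(1-s)$ for every $\kappa\ne1$, and it equals $1$ at $\kappa=0$ and $\kappa=2$. Consequently, removing all the support and smoothness conditions from \cite{H1} produces no new pair of one-sided limits. Section \ref{s2} states this in a form that does not require any limit to exist. Section \ref{s3} extends it to general one-parameter families with locally uniform limits, and Section \ref{s4} gives two applications.

The main step is a sharp inequality between a one-sided fractional energy and its mirror image (Lemma \ref{key}). The symmetric versions of these energies are the Sobolev--Bregman forms, for which optimal Hardy inequalities are known \cite{BJLP,KL}. Although $R_\kappa=R_{2-\kappa}$, our proofs on the two sides of $\kappa=1$ are different. Below $1$, we integrate a power of an analytic function and majorize its imaginary part. This device comes from the theory of sharp constants for the Hilbert transform \cite{Pi,HKV}; here it is applied to a different Stieltjes transform at each point of the line. Above $1$, we start from the known representation of $f$-divergences by the quantities $\int(p-\lambda q)_+$ \cite{SV} and the triangle inequality for these quantities \cite{LCV}.

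\section{Location shift case}\label{s2}
In this section, $f$ is an arbitrary probability density on $\real$. We define its \emph{exponent} by
\[
\kappa:=\liminf_{\epsilon\to+0}\frac{\log I^{1/2}(\epsilon)}{\log\epsilon}.
\]
The Hellinger distance $d(t):=\|\sqrt{f_t}-\sqrt f\|_2$ is even, continuous, subadditive, and positive for $t\neq0$. Thus $d(t)\ge(t/2)\min_{[1,2]}d$ for $0<t\le1$. Since $d^2=2(1-e^{-I^{1/2}})$, we always have $0\le\kappa\le2$. By (\ref{old}), if $I^s(\epsilon)/\epsilon^{\kappa'}$ has a finite positive limit for some $s$, then $\kappa=\kappa'$.

\begin{thm}\label{t1}
Let $f$ be any density with exponent $\kappa$, and let $1/2<s<1$. Then
\[
\liminf_{\epsilon\to+0}\frac{I^s(\epsilon)}{I^s(-\epsilon)}\le R_\kappa(s),\qquad
\limsup_{\epsilon\to+0}\frac{I^s(\epsilon)}{I^s(-\epsilon)}\ge\frac1{R_\kappa(s)} .
\]
\end{thm}

\begin{thm}\label{t2}
Let $f$ be any density with exponent $\kappa\ge1$, and let $0<r<s<1$. Then
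\[
\liminf_{\epsilon\to+0}\frac{I^s(\epsilon)}{I^r(\epsilon)}\le\frac{h_\kappa(s)}{h_\kappa(r)},\qquad
\limsup_{\epsilon\to+0}\frac{I^s(\epsilon)}{I^r(\epsilon)}\ge\frac{h_\kappa(1-s)}{h_\kappa(1-r)} .
\]
\end{thm}

When $0<\kappa<2$, the gamma density gives equality in the first inequality of each theorem, and its reflection gives equality in the second. Since $h_1(s)=s$, the case $\kappa=1$ of Theorem \ref{t2} is just (\ref{old}). The theorems determine the set of possible limits as follows.

\begin{cor}\label{c1}
Let $0<\kappa<2$ and $0<r<s<1$, and assume that $r=1-s$ or $\kappa\ge1$. For real numbers $L_r,L_s$, the following are equivalent.
\begin{itemize}
\item[(i)] Some density satisfies $\lim_{\epsilon\to+0}I^u(\epsilon)/\epsilon^\kappa=L_u$ for $u=r,s$.
\item[(ii)] There exist $A_1,A_2\ge0$ such that
$L_u=\frac{\Gamma(2-\kappa)}{\kappa}(A_1h_\kappa(u)+A_2h_\kappa(1-u))$ for $u=r,s$.
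\end{itemize}
\end{cor}
\begin{proof}
Assume (i). By (\ref{old}), either both limits vanish, or both are positive and the exponent is $\kappa$. In the latter case, the theorems place $(L_r,L_s)$ in the cone spanned by $(h_\kappa(r),h_\kappa(s))$ and $(h_\kappa(1-r),h_\kappa(1-s))$. Conversely, the densities listed after (\ref{hay}) and their reflections realize every $(A_1,A_2)\ne(0,0)$, and the normal density realizes $(0,0)$.
\end{proof}

The constants $A_1,A_2$ cannot in general be chosen for all orders at once. For example, let $f(x)=|x|^be^{-|x|}/(2\Gamma(\kappa))$, where $b=\kappa-1$ and $0<|b|<1$. Dividing the integral in $I^s(\epsilon)$ at $-\epsilon$ and $0$, and applying (\ref{hay}) to the two half-lines, we obtain
\[
\lim_{\epsilon\to+0}\frac{I^s(\epsilon)}{\epsilon^\kappa}
=\frac{B(1+bs,1+b(1-s))}{2\Gamma(\kappa)}
\left(\frac{\sin(\pi bs)+\sin(\pi b(1-s))}{\sin(\pi b)}-1\right),
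\]
where $B$ is the beta function. This is positive and tends to $0$ as $s\to0$ and as $s\to1$. The right side of (\ref{hay}) tends to $A_2/\kappa$ and $A_1/\kappa$, respectively, so the two functions cannot coincide.

\begin{proof}[Proof of Theorems \ref{t1} and \ref{t2}]
Reflecting $f$ exchanges $I^u$ and $I^{1-u}$ and preserves $\kappa$. Hence it suffices to prove the first inequality of each theorem. The case $\kappa=1$ follows from (\ref{old}), and the case $\kappa=0$ is Lemma \ref{zero} below. In the remaining cases, we insert the constant $C=h_\nu(s)/h_\nu(r)$ of Lemma \ref{key} into Lemma \ref{transfer} and let $\nu\uparrow\kappa$. For Theorem \ref{t1} we take $r=1-s$.
\end{proof}

To state the lemmas, put $\phi_s(X,Y):=sX+(1-s)Y-X^sY^{1-s}\ge0$ for $X,Y\ge0$. For an integrable function $\psi\ge0$ on $\real$ and $0<\nu<2$, define
\[
E_s^\nu(\psi):=\int_0^\infty\!\!\int_\real\phi_s(\psi(x+t),\psi(x))\,dx\,\frac{dt}{t^{1+\nu}}\in[0,\infty].
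\]
Reflecting $\psi$ exchanges $E^\nu_s$ and $E^\nu_{1-s}$. We denote by $\mathcal D$ the set of $\psi\ge0$ all of whose positive powers belong to $C_c^\infty(\real)$.

\begin{lem}\label{key}
Let $0<\nu<2$ and $0<r<s<1$, and assume that $r=1-s$ or $\nu\ge1$. Then every integrable $\psi\ge0$ satisfies
\begin{equation}\label{main}
E_s^\nu(\psi)\le\frac{h_\nu(s)}{h_\nu(r)}\,E_r^\nu(\psi).
\end{equation}
The constant is the best possible, even for $\psi\in\mathcal D$.
\end{lem}

\begin{lem}\label{transfer}
Let $f$ have exponent $\kappa$, and let $0<\nu<\kappa$, $r,s\in(0,1)$ and $C>0$. If $E^\nu_s(\psi)\le CE^\nu_r(\psi)$ for every integrable $\psi\ge0$, then
\[
\liminf_{\epsilon\to+0}\frac{I^s(\epsilon)}{I^r(\epsilon)}\le\max\{C,C^{\kappa/\nu}\}.
\]
\end{lem}

\begin{lem}\label{zero}
If $\liminf_{\epsilon\to+0}I^s(\epsilon)/I^{1-s}(\epsilon)>1$ for some $s\in(0,1)$, then the exponent of $f$ is positive.
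\end{lem}

The lemmas are proven in the appendices.

\section{General one-parameter case}\label{s3}
When the limits exist locally uniformly, the shift structure is unnecessary. Let $\Theta$ be an open interval, and let $p_\theta(\omega)$, $\theta\in\Theta$, be jointly measurable probability densities with respect to a $\sigma$-finite measure $\mu$. Let $g>0$ be measurable and satisfy $\lim_{\epsilon\to+0}g(x\epsilon)/g(\epsilon)=x^\kappa$ for all $x>0$, where $0<\kappa\le2$. As in \cite{H1,H2}, we put
\begin{equation}\label{Ig}
I^u_{g,\theta}:=\lim_{\epsilon\to+0}\frac{I^u(p_{\theta-\epsilon/2}\|p_{\theta+\epsilon/2})}{g(\epsilon)} .
\end{equation}

\begin{thm}\label{t3}
Let $0<r<s<1$, and assume that $r=1-s$ or $\kappa\ge1$. Suppose that for $u=r,s$ the convergence (\ref{Ig}) is uniform on compact subsets of $\Theta$, and the limit is finite and continuous in $\theta$. Then, for every $\theta\in\Theta$,
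\[
\frac{h_\kappa(1-s)}{h_\kappa(1-r)}\,I^r_{g,\theta}\le I^s_{g,\theta}\le\frac{h_\kappa(s)}{h_\kappa(r)}\,I^r_{g,\theta}.
\]
\end{thm}

Since $h_2(s)=s(1-s)$, the two bounds coincide at $\kappa=2$ and give the dependence on $s$ familiar from regular families.

\begin{proof}
By reversing the parameter, it suffices to prove the upper bound. By (\ref{old}), we may assume $\kappa\ne1$. Choose $\nu\in(0,\kappa)$, with $\nu>1$ if $\kappa>1$. As in the van Trees inequality, we introduce a prior density $\chi\in\mathcal D$ with support in $\Theta$. For $\omega=(\omega_1,\dots,\omega_n)$, put $\psi_\omega(x):=\chi(-x)\prod_ip_{-x}(\omega_i)$. This function is integrable for almost every $\omega$. Tonelli's theorem gives
\begin{align*}
\int E_u^\nu(\psi_\omega)\,d\mu^n=E^\nu_{1-u}(\chi)
+\int_0^\infty\!\!\int&\chi^u(\theta-\tfrac t2)\,\chi^{1-u}(\theta+\tfrac t2)\\
&\times\bigl(1-e^{-nI^u(p_{\theta-t/2}\|p_{\theta+t/2})}\bigr)\,d\theta\,\frac{dt}{t^{1+\nu}} .
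\end{align*}
The first term is finite (Appendix \ref{a1}) and independent of $n$. In the second term, $\theta$ ranges over a compact subset of $\Theta$.

Take $n=\lceil1/g(\epsilon)\rceil$, substitute $t=\epsilon\tau$, and multiply by $\epsilon^\nu$. Potter's bound \cite[Theorem 1.5.6]{BGT} gives $g(\epsilon\tau)/g(\epsilon)\le2\tau^{(\kappa+\nu)/2}$ for $0<\tau\le1$ and small $\epsilon$. Thus the integrand is at most a constant times $\tau^{-1-\nu}\min\{1,\tau^{(\kappa+\nu)/2}\}$. By dominated convergence,
\[
\lim_{\epsilon\to+0}\epsilon^\nu\int E_u^\nu(\psi_\omega)\,d\mu^n
=\int_0^\infty\frac{1-e^{-\tau^\kappa}}{\tau^{1+\nu}}\,d\tau\int\chi(\theta)\,(I^u_{g,\theta})^{\nu/\kappa}\,d\theta .
\]
Lemma \ref{key} therefore yields
\[
\int\chi(\theta)(I^s_{g,\theta})^{\nu/\kappa}d\theta\le\frac{h_\nu(s)}{h_\nu(r)}\int\chi(\theta)(I^r_{g,\theta})^{\nu/\kappa}d\theta .
\]
We let $\chi$ concentrate at one point, and then let $\nu\uparrow\kappa$.
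\end{proof}

\section{Relation to large deviations and fractional derivatives}\label{s4}
First, consider testing the null hypothesis $f_{\epsilon}$ against $f_0$ from independent observations. At a fixed level in $(0,1)$, the best exponent of the second error probability is the Kullback--Leibler divergence $D(\epsilon):=D(f_\epsilon\|f_0)$, by Stein's lemma. At level $0$, it is $Z(\epsilon):=-\log\int_{\{f_\epsilon>0\}}f_0$. For a general pair of distributions, one can say only that $D\ge Z$.

\begin{cor}
Let $0<\kappa<2$, $\kappa\ne1$, and assume that $\lim_{\epsilon\to+0}I^s(\epsilon)/\epsilon^\kappa$ exists and is finite for every $s\in(0,1)$. Then
\[
\liminf_{\epsilon\to+0}\frac{D(\epsilon)}{\epsilon^\kappa}\ge
\frac{\pi(\kappa-1)}{\sin(\pi(\kappa-1))}\,\limsup_{\epsilon\to+0}\frac{Z(\epsilon)}{\epsilon^\kappa},
\]
and equality holds for the gamma density of shape $\kappa$.
\end{cor}
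\begin{proof}
By (\ref{old}), $I^s/s$ is non-increasing in $s$. Its limits at $0$ and $1$ are $D$ and $Z$ \cite[Theorems 4 and 5]{EH}. Thus $D\ge I^{1-s}/(1-s)$ and $Z\le I^s/s$. If the limits in the assumption vanish, the claim follows at once. Otherwise Theorem \ref{t1} gives the inequality with the constant $s/((1-s)R_\kappa(s))$, and we let $s\to1$.

For the equality, we may rescale so that $f(x)=Ax^be^{-x}$, $b=\kappa-1$. Then $Z(\epsilon)\sim A\epsilon^\kappa/\kappa$ and $D'(\epsilon)=1-b\int f(x)(x+\epsilon)^{-1}dx$. When $b>0$, the latter equals $b\epsilon\int f(x)x^{-1}(x+\epsilon)^{-1}dx$. For either sign of $b$, the substitution $x=\epsilon y$ gives $D'(\epsilon)\sim A\epsilon^b\pi b/\sin(\pi b)$, and we integrate in $\epsilon$.
\end{proof}

Next, let $L$ be the operator which multiplies $e^{i\xi x}$ by $|\xi|^\nu e^{i\pi\vartheta\,\mathrm{sgn}(\xi)/2}$. The operator $-L$ is the Riesz--Feller derivative. When $|\vartheta|\le1-|1-\nu|$, it generates a stable Markov semigroup \cite{MLP}, so it is dissipative in every $L^p$. When $|\vartheta|\le1$, it is dissipative in $L^2$ by Plancherel's theorem. Between these two ranges its kernel changes sign. For non-negative functions, Lemma \ref{key} gives the exact range for every $p$.

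\begin{cor}
Let $0<\nu<2$, $\nu\ne1$, $|\vartheta|\le1$ and $1<p<\infty$. Then $\int v^{p-1}Lv\,dx\ge0$ for every non-negative $v\in C_c^\infty(\real)$ if and only if
\[
|\vartheta|\le1-|1-\nu|\,|1-2/p| .
\]
\end{cor}
\begin{proof}
The operators
\[
D_\pm v(x):=\int_0^\infty\bigl(v(x)-v(x\pm t)\pm1_{\{\nu>1\}}\,t\,v'(x)\bigr)\frac{dt}{t^{1+\nu}}
\]
have symbols $-\Gamma(-\nu)(\mp i\xi)^\nu$. Comparing symbols, we obtain
\[
\frac{\pi}{\Gamma(1+\nu)}L=\sin\frac{\pi(\nu-\vartheta)}2\,D_++\sin\frac{\pi(\nu+\vartheta)}2\,D_- .
\]
Put $s=1/p$, $E_+=E_s^\nu(v^p)$ and $E_-=E^\nu_{1-s}(v^p)$. Since $\int v^{p-1}v'=0$, Fubini's theorem gives $\int v^{p-1}D_\pm v=E_\pm$. Hence $\int v^{p-1}Lv$ is a positive multiple of
\[
\cos\frac{\pi\vartheta}2\,(E_++E_-)-\cot\frac{\pi\nu}2\,\sin\frac{\pi\vartheta}2\,(E_+-E_-).
\]
Put $a=|1-\nu|$. By Lemma \ref{key}, reflection and (\ref{R}), the supremum and infimum of $(E_+-E_-)/(E_++E_-)$ over $v\not\equiv0$ are $\pm\tan(\pi a|s-\frac12|)/\tan(\pi a/2)$. Since $|\cot(\pi\nu/2)|=\tan(\pi a/2)$, non-negativity for all $v$ is equivalent to
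$\cos(\pi\vartheta/2)\ge|\sin(\pi\vartheta/2)|\tan(\pi a|s-\frac12|)$. This is the stated condition.
\end{proof}

\section{Conclusion}
For $0<\kappa<2$, we have determined all pairs of one-sided limits of $I^s(\epsilon)/|\epsilon|^\kappa$ that a location shift family can have at a fixed order. The two extreme rays are given by the half-line examples of \cite{H1}. For $1\le\kappa<2$, the same description holds for any two orders. We have not determined the possible limits at two orders with $r+s\ne1$ when $\kappa<1$, nor the set of all possible limits as functions of $s$.

\appendix
\section{Proof of Lemma \ref{key}}
We omit the superscript $\nu$ from $E_s^\nu$.

\subsection{Reduction to smooth functions, and the case $\nu=1$}\label{a1}
The function $s\mapsto\phi_s(X,Y)$ is non-negative and concave on $(0,1)$. Hence $\phi_s/s$ is non-increasing and $\phi_s/(1-s)$ is non-decreasing. This proves (\ref{main}) for $\nu=1$. Comparison with $s=1/2$ also gives
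\[
\min\{s,1-s\}(\sqrt X-\sqrt Y)^2\le\phi_s(X,Y)\le(\sqrt X-\sqrt Y)^2 .
\]
Thus $E_s(\psi)$ is finite if and only if $\sqrt\psi$ belongs to the Sobolev space $H^{\nu/2}(\real)$. This condition does not depend on $s$, and we may assume it.

Suppose that $v_j\ge0$ and $v_j\to v$ in $H^{\nu/2}$. The integrands of $E_s(v_j^2)$ are dominated by $(v_j(x+t)-v_j(x))^2t^{-1-\nu}$, and these majorants converge in $L^1$. Passing to almost everywhere convergent subsequences, we obtain $E_s(v_j^2)\to E_s(v^2)$.

By cutoff and mollification, every non-negative element of $H^{\nu/2}$ is a limit of non-negative functions $v\in C_c^\infty$. For such $v$, the function $ve^{-\delta/v}$, defined as $0$ where $v=0$, belongs to $\mathcal D$ and tends to $v$ in $H^1$ as $\delta\to+0$. Therefore an inequality $E_s\le CE_r$ holds for all integrable $\psi\ge0$ as soon as it holds on $\mathcal D$.

\subsection{The case $0<\nu<1$}
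Here $r=1-s$ and $s>1/2$. Put
\[
a:=1-\nu,\qquad\gamma:=as,\qquad\gamma':=a(1-s),\qquad m:=1/s\in(1,2).
\]
Then $m\gamma=a$, $(m-1)\gamma=\gamma'$ and $\nu+\gamma+\gamma'=1$.

\emph{Step 1: an identity on the half-line.}
Let $w\ge0$ be smooth on $[0,\infty)$, with bounded support, and not identically zero. Define
\[
F(z):=\frac{\sin\pi\gamma}{\pi}\int_0^\infty\frac{z}{z+t}\,w(t)\,t^{\gamma-1}dt,\qquad z\notin(-\infty,0].
\]
This function is analytic, maps the upper half-plane into itself, is positive on $(0,\infty)$, and is bounded for large $|z|$. When $w$ is replaced by $1$, the right side equals $z^\gamma$. Hence
\begin{equation}\label{Fz}
F(z)=w(|z|)z^\gamma+\frac{\sin\pi\gamma}{\pi}\,z\int_0^\infty\frac{w(t)-w(|z|)}{z+t}\,t^{\gamma-1}dt .
\end{equation}
We have $|z+t|\ge|t-|z||$, and $w$ is bounded and Lipschitz. So for bounded $z$, the integrand in (\ref{Fz}) is at most a constant times $t^{\gamma-1}/(1+t)$ in absolute value. It follows that
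\begin{equation}\label{F0}
F(z)=w(0)z^\gamma+O(|z|)\qquad(z\to0),
\end{equation}
and that $F$ extends continuously from the upper half-plane to the negative axis. Its values there are
\[
F(-x)=x^\gamma\bigl(e^{i\pi\gamma}w(x)+T(x)\bigr)\qquad(x>0),
\]
where $T$ is the real function
\[
T(x):=\frac{\sin\pi\gamma}{\pi}\,x^{1-\gamma}\int_0^\infty\frac{w(t)-w(x)}{x-t}\,t^{\gamma-1}dt .
\]

Define powers on the closed upper half-plane by taking arguments in $[0,\pi]$, and put
\[
\Psi(z):=z^{-2}\bigl(F(z)^m-w(0)^mz^a\bigr).
\]
On this half-plane, $|\zeta_1^m-\zeta_2^m|\le m\max\{|\zeta_1|,|\zeta_2|\}^{m-1}|\zeta_1-\zeta_2|$. Thus (\ref{F0}) gives $\Psi(z)=O(|z|^{\gamma'-1})$ at $0$. At infinity, $\Psi(z)=O(|z|^{a-2})$. Since $\gamma'>0$ and $a<1$, Cauchy's theorem gives $\int_\real\Psi=0$, with absolute convergence. The function $\Psi$ is real on the positive axis. Taking imaginary parts, we obtain
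\begin{equation}\label{id}
\int_0^\infty\Bigl[\mathrm{Im}\bigl(e^{i\pi\gamma}w(x)+T(x)\bigr)^m-w(0)^m\sin\pi a\Bigr]\frac{dx}{x^{1+\nu}}=0 .
\end{equation}

\emph{Step 2: a tangent line bound.}
For $W>0$, the function $\tau\mapsto\mathrm{Im}(e^{i\pi\gamma}W+\tau)^m$ on $\real$ has second derivative $m(m-1)\,\mathrm{Im}(e^{i\pi\gamma}W+\tau)^{m-2}$. This is negative because $-1<m-2<0$. The tangent line at $\tau=0$ therefore gives
\[
\mathrm{Im}(e^{i\pi\gamma}W+\tau)^m\le W^m\sin\pi a+m\tau W^{m-1}\sin\pi\gamma' .
\]
By continuity, this also holds for $W=0$. Combining it with (\ref{id}), we obtain
\begin{align}
0\le{}&\sin\pi a\int_0^\infty\frac{w(x)^m-w(0)^m}{x^{1+\nu}}\,dx\nonumber\\
&+\frac{m\sin\pi\gamma\,\sin\pi\gamma'}{\pi}\int_0^\infty\!\!\int_0^\infty
w(x)^{m-1}\,\frac{w(t)-w(x)}{x-t}\,x^{\gamma'-1}t^{\gamma-1}\,dt\,dx .\label{half}
\end{align}
This inequality is also true when $w\equiv0$.

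\emph{Step 3: integration over the base point.}
Let $\psi\in\mathcal D$. We apply (\ref{half}) to $w(x)=\psi^s(y-x)$ and integrate over $y\in\real$. For $\tau\ne0$, the integral of the weight $x^{\gamma'-1}t^{\gamma-1}$ along $x-t=\tau$ is
\begin{equation}\label{beta}
\int_{\max\{0,-\tau\}}^\infty(t+\tau)^{\gamma'-1}t^{\gamma-1}dt=
\begin{cases}B(\gamma,\nu)\,\tau^{-\nu},&\tau>0,\\ B(\gamma',\nu)\,|\tau|^{-\nu},&\tau<0.\end{cases}
\end{equation}
Both $\int|\psi(y+\tau)-\psi(y)|\,dy$ and $\int\psi^{1-s}(y)|\psi^s(y+\tau)-\psi^s(y)|\,dy$ are $O(\min\{|\tau|,1\})$. Since $0<\nu<1$, these bounds and (\ref{beta}) justify Fubini's theorem in both terms of (\ref{half}).

The first term integrates to zero, because $\int(\psi(y-x)-\psi(y))\,dy=0$. For the second term, put
\[
J(\tau):=\int\phi_s(\psi(y+\tau),\psi(y))\,dy=\int\psi(y)\,dy-\int\psi^s(y+\tau)\psi^{1-s}(y)\,dy .
\]
The integral of $w(x)^{m-1}(w(t)-w(x))$ over $y$ is $-J(x-t)$. By (\ref{beta}), we conclude that
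\[
B(\gamma,\nu)\int_0^\infty\frac{J(\tau)}{\tau^{1+\nu}}\,d\tau\le B(\gamma',\nu)\int_0^\infty\frac{J(-\tau)}{\tau^{1+\nu}}\,d\tau .
\]
The two integrals are $E_s(\psi)$ and $E_{1-s}(\psi)$. Finally,
\[
\frac{B(\gamma',\nu)}{B(\gamma,\nu)}=\frac{\Gamma(\gamma')\Gamma(1-\gamma')}{\Gamma(\gamma)\Gamma(1-\gamma)}=\frac{\sin\pi\gamma}{\sin\pi\gamma'}=R_\nu(s),
\]
which proves (\ref{main}).

\subsection{The case $1<\nu<2$}
Put $b:=\nu-1$. Direct integration shows that
\[
\phi_s(X,Y)=bs(1-s)\int_0^1\Bigl[(X-y^{-b}Y)_+\,y^{b(1-s)-1}+(Y-y^{-b}X)_+\,y^{bs-1}\Bigr]dy .
\]
For $0<y<1$, define
\[
N(y):=\int_0^\infty\!\!\int_\real\bigl(\psi(x+t)-y^{-b}\psi(x)\bigr)_+\,dx\,\frac{dt}{t^{1+\nu}},
\]
and let $\widetilde N$ be the same quantity for the reflection of $\psi$. Since
$bs(1-s)B(b(1-s),2-\nu)=\Gamma(2-\nu)h_\nu(s)$, we have
\begin{equation}\label{two}
\frac{E_s(\psi)}{\Gamma(2-\nu)h_\nu(s)}=U(b(1-s))+\frac{\int_0^1y^{bs-1}\widetilde N(y)\,dy}{B(b(1-s),2-\nu)},
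\end{equation}
where
\[
U(\lambda):=\frac{\int_0^1y^{\lambda-1}N(y)\,dy}{B(\lambda,2-\nu)} .
\]
We must show that (\ref{two}) is non-increasing in $s$. In its last term, the numerator is non-increasing and the denominator is increasing. Hence it suffices to show that $U$ is non-decreasing.

The function $N$ is non-decreasing, and it is integrable because $E_s(\psi)<\infty$. In particular, it is finite everywhere and bounded near $0$. For $y_1,y_2,\eta\in(0,1)$, write
\begin{align*}
\psi(x+t)-(y_1y_2)^{-b}\psi(x)={}&\bigl[\psi(x+t)-y_1^{-b}\psi(x+(1-\eta)t)\bigr]\\
&+y_1^{-b}\bigl[\psi(x+(1-\eta)t)-y_2^{-b}\psi(x)\bigr].
\end{align*}
Taking positive parts, integrating, and rescaling $t$, we obtain
\[
N(y_1y_2)\le\eta^\nu N(y_1)+y_1^{-b}(1-\eta)^\nu N(y_2).
\]
Choose $\eta=(1-y_1)/(1-y_1y_2)$, and put $G(y):=(1-y)^\nu N(y)$. Since $\nu-b=1$, the inequality becomes
\begin{equation}\label{sub}
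G(y_1y_2)\le G(y_1)+y_1G(y_2).
\end{equation}
The function $\widehat G(\lambda):=\int_0^1y^{\lambda-1}G(y)\,dy$ is finite and differentiable for $\lambda>0$. Multiplying (\ref{sub}) by $(y_1y_2)^{\lambda-1}$ and integrating over $(0,1)^2$ gives
\[
-\widehat G'(\lambda)\le\Bigl(\frac1\lambda+\frac1{\lambda+1}\Bigr)\widehat G(\lambda).
\]
Thus $K(\lambda):=\lambda(\lambda+1)\widehat G(\lambda)$ is non-decreasing.

Expand $(1-y)^{-\nu}=\sum_{k\ge0}c_ky^k$, where $c_k>0$, and put
\[
W_k(\lambda):=\frac{c_k}{(\lambda+k)(\lambda+k+1)}=c_k\int_0^1y^{\lambda+k-1}(1-y)\,dy .
\]
Then $\sum_kW_k(\lambda)=B(\lambda,2-\nu)$, and
\[
U(\lambda)=\frac{\sum_kW_k(\lambda)K(\lambda+k)}{\sum_kW_k(\lambda)} .
\]
Let $\lambda'>\lambda$. Both $W_k(\lambda')/W_k(\lambda)$ and $K(\lambda+k)$ are non-decreasing in $k$. The monotonicity of $K$ and Chebyshev's sum inequality therefore give
\[
U(\lambda')\ge\frac{\sum_kW_k(\lambda')K(\lambda+k)}{\sum_kW_k(\lambda')}\ge U(\lambda).
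\]
This proves (\ref{main}).

\subsection{Optimality of the constant}
Suppose that $E_s\le CE_r$ on $\mathcal D$, and hence for all integrable $\psi\ge0$. We apply Lemma \ref{transfer}, whose proof is independent of Lemma \ref{key}, to a gamma density of shape $\kappa\in(\nu,2)$. By (\ref{hay}), we have $h_\kappa(s)/h_\kappa(r)\le\max\{C,C^{\kappa/\nu}\}$. Letting $\kappa\downarrow\nu$ gives $C\ge h_\nu(s)/h_\nu(r)$. \qed

\section{Proof of Lemma \ref{transfer}}
For a positive integer $n$ and $z=(z_2,\dots,z_n)$, put $\psi_z(x):=f(x)\prod_{i=2}^nf(x+z_i)$. Then
\begin{equation}\label{tensor}
\iint\psi_z(x)\,dx\,dz=1,\qquad\iint\psi_z^u(x+t)\psi_z^{1-u}(x)\,dx\,dz=e^{-nI^u(t)}
\end{equation}
for $0<u<1$. For $\lambda>0$, define
\[
M_u(\lambda):=\int_0^\infty\bigl(1-e^{-\lambda I^u(t)}\bigr)\frac{dt}{t^{1+\nu}} .
\]
By (\ref{tensor}), $M_u(n)=\int E^\nu_u(\psi_z)\,dz$. Hence the assumption gives $M_s(n)\le CM_r(n)$.

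Write $M:=M_r$. This function is finite, because $I^r(t)=O(t^{\kappa'})$ as $t\to+0$ for every $\kappa'<\kappa$. It is non-negative, non-decreasing and concave, hence subadditive. By monotone convergence, it tends to infinity as $\lambda\to\infty$.

Let $0<\rho<\liminf_{\epsilon\to+0}I^s(\epsilon)/I^r(\epsilon)$, and choose $\delta>0$ such that $I^s\ge\rho I^r$ on $(0,\delta)$. With $n=\lceil\lambda\rceil$, we have
\[
M(\rho\lambda)\le M_s(n)+\frac{\delta^{-\nu}}\nu\le CM(\lambda)+CM(1)+\frac{\delta^{-\nu}}\nu .
\]
Thus, for any $C'>C$,
\begin{equation}\label{iter}
M(\rho\lambda)\le C'M(\lambda)\qquad\text{for all sufficiently large }\lambda .
\end{equation}
If $\rho\le1$, concavity gives $M(\rho\lambda)\ge\rho M(\lambda)$, so $\rho\le C'$. If $\rho>1$, iterating (\ref{iter}) gives
\begin{equation}\label{growth}
\limsup_{\lambda\to\infty}\frac{\log M(\lambda)}{\log\lambda}\le\frac{\log C'}{\log\rho}.
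\end{equation}

We now bound the left side of (\ref{growth}) from below. From (\ref{old}) and $d^2\le2I^{1/2}$, we have
\begin{equation}\label{Id}
I^r(t)\ge c\,d(t)^2,\qquad c:=\min\{r,1-r\}.
\end{equation}
Choose $t_j\to+0$ such that $\log d(t_j)^2/\log t_j\to\kappa$, and put $\lambda_j:=d(t_j)^{-2}$. Since $d(t_j)\le d(t)+d(t_j-t)$, the inequality $d(t)\ge d(t_j)/2$ holds on a subset of $(0,t_j)$ of measure at least $t_j/2$. Therefore
\[
M(\lambda_j)\ge\tfrac12(1-e^{-c/4})\,t_j^{-\nu},
\]
and the left side of (\ref{growth}) is at least $\nu/\kappa$. Hence $\rho\le(C')^{\kappa/\nu}$ when $\rho>1$. Letting $C'\downarrow C$ in both cases, we obtain $\rho\le\max\{C,C^{\kappa/\nu}\}$. \qed

\section{Proof of Lemma \ref{zero}}
Put $r=1-s$. Choose $\rho>1$ and $\delta>0$ such that $I^s\ge\rho I^r$ and $I^r<1$ on $(0,\delta)$. By M.~Riesz's theorem, the truncated Hilbert transforms are uniformly bounded on $L^{1/s}(\real)$ \cite[Chapter II]{St}. Hence H\"older's inequality gives a constant $C_1$, depending only on $s$, such that
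\[
\left|\int\psi^{1-s}(x)\int_{\delta'<|t|<\delta}\psi^s(x+t)\,\frac{dt}t\,dx\right|\le C_1\int\psi(x)\,dx
\]
for every integrable $\psi\ge0$ and $0<\delta'<\delta$. We apply this to $\psi_z$, integrate over $z$ using (\ref{tensor}), and let $\delta'\to0$. Since $I^s(-t)=I^r(t)$, we obtain
\[
\int_0^\delta\bigl(e^{-nI^r(t)}-e^{-\rho nI^r(t)}\bigr)\frac{dt}t\le C_1\qquad(n=1,2,\dots).
\]
The function $e^{-x}-e^{-\rho x}$ has a positive minimum on $[1,2]$. Taking $n=2^k$, we see that the sets $\{t\in(0,\delta):2^{-k}\le I^r(t)<2^{1-k}\}$, $k\ge1$, have uniformly bounded measure with respect to $dt/t$. Thus, for $0<\eta<1$, the set $S_\eta:=\{t\in(0,\delta):I^r(t)\ge\eta\}$ satisfies
\[
\int_{S_\eta}\frac{dt}t\le C_2\Bigl(1+\log\frac1\eta\Bigr)
\]
with a constant $C_2$ independent of $\eta$.

For small $\epsilon>0$, take $\eta=c\,d(\epsilon)^2/4$, with $c$ as in (\ref{Id}). Let $\epsilon<t<\delta/2$. Since $d(\epsilon)\le d(t)+d(t+\epsilon)$, at least one of $t$ and $t+\epsilon$ belongs to $S_\eta$. Using $1/t\le2/(t+\epsilon)$, we obtain
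\[
\log\frac{\delta}{2\epsilon}\le3\int_{S_\eta}\frac{dt}t\le3C_2\Bigl(1+\log\frac4{c\,d(\epsilon)^2}\Bigr).
\]
Letting $\epsilon\to+0$ gives $\kappa\ge1/(3C_2)>0$. \qed

\end{document}
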